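# Convergence of a Distributed Kiefer-Wolfowitz Algorithm with Arbitrary Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a Kiefer-Wolfowitz algorithm run by agents who do not communicate converges almost surely under every interleaving of their operations in which each agent acts infinitely often. The rates of the agents need not be comparable, and any number of updates may occur while one agent is in the middle of an experiment.

## 1. Introduction

A concave function of $K$ variables is to be maximized by $K$ agents, each of whom controls one variable and sees only noisy readings of the function. An agent reads the function, perturbs his variable in a random direction, reads again, and uses the difference to take a gradient step. We ask how much the clocks of the agents must have in common for this to work.

The method goes back to [6], and simultaneous random perturbations to [12]. Walrand [13] proved almost sure convergence of the distributed version when the agents have a common period, an experiment lasts one time slot, and the noise is bounded. He suggested that convergent update rates might suffice, and he left a projected version open. We show that it is enough for each agent to act infinitely often. This holds for all the functions considered in [13] if the agents average their readings and use suitable gains. For strongly concave functions on a box, it holds without averaging and with all the power-law gains of [13].

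The difficulty comes from long experiments. Faster agents respond to a perturbation before it has been measured. Their response is correlated with its sign, and they can change the function by much more than the perturbation does. Moreover, once they have moved, withdrawing the perturbation no longer undoes its effect. We bound both errors by the progress that the agents make in the meantime, instead of by the elapsed time.

The related results that we know restrict the timing. In [11], agents are activated independently with fixed probabilities. In [8], their sampling periods are commensurate. The analyses in [2] and [14] use a uniform bound on the asynchrony. In [5], rewards may have unbounded delays, but play proceeds in common rounds. These papers treat nonconcave objectives or games, which we do not. The classical theory of asynchronous iterations uses comparable update rates [4] or, for arbitrarily outdated information, conditions such as diagonal dominance [3].

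Lemmas 3 and 4 below are nonlinear relatives of two known facts about orthogonal projections applied in arbitrary order. Their orbits are bounded [1, 9], and for finitely many lines an orbit is small when its sum of squared steps is small [7]. We prove the versions that we need.

## 2. Algorithm and Results

At each step $t=0,1,\dots$, one agent performs his next operation, which takes the vector of variables from $\mathbf x(t)$ to $\mathbf x(t+1)$. The *schedule* is the sequence of acting agents. It is *fair* if every agent appears infinitely often. The schedule and $\mathbf x(0)$ are deterministic. By conditioning, they may also be random and independent of the signs and the noise. Simultaneous operations are covered by listing the readings first.

Each agent counts only his own cycles. Fix gains $\gamma(n),\epsilon(n)\in(0,1]$ and integers $m(n)\ge1$, and put $\lambda(n)=\gamma(n)/\epsilon(n)$. In his cycle $n\ge1$, agent $k$ starts from a value $z_k$. He takes $m(n)$ readings, experiments, takes $m(n)$ more readings, and updates:

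$$x_k\leftarrow z_k+a_k(n)\epsilon(n)\qquad\text{(experiment)}\tag{1}$$

$$x_k\leftarrow z_k+\gamma(n)g_k(n)\qquad\text{(update)}\tag{2}$$

where

$$g_k(n)=\frac{F_k^+(n)-F_k^-(n)+\eta_k(n)}{a_k(n)\epsilon(n)}.\tag{3}$$

Here $F_k^-(n)$ and $F_k^+(n)$ are the averages of $f(\mathbf x(t))$ over the first and second groups of readings. Each reading is a separate operation, so other agents may act between any two of them. The variables $a_k(n),\eta_k(n)$ are mutually independent, with

$$P(a_k(n)=\pm1)=\tfrac12,\qquad \mathbb E\,\eta_k(n)=0,\qquad \mathbb E\,\eta_k(n)^2\le\sigma^2/m(n).\tag{4}$$

Independent zero-mean reading errors of bounded variance give such noise.

Call $f:\mathbb R^K\to\mathbb R$ *regular* if it is concave, its gradient is bounded and Lipschitz, and its set $X^*$ of maximizers is nonempty and bounded. The functions in [13] are regular.

**Theorem 1.** *Let $f$ be regular. Assume that $\epsilon$ and $\lambda$ are nonincreasing and that*

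$$\begin{gathered}\sup_n n\gamma(n)<\infty,\qquad\sum\gamma(n)=\infty,\qquad\sum\lambda(n)/n<\infty,\\ \sum\epsilon(n)^q<\infty\ \text{ for all }q>1,\qquad\inf_n m(n)\epsilon(n)^2>0.\end{gathered}\tag{5}$$

*Then, for every fair schedule, $\operatorname{dist}(\mathbf x(t),X^*)\to0$ almost surely.*

One may take $\gamma(n)=1/(n+7)$, $\epsilon(n)=\gamma(n)\log^2(n+7)$ and $m(n)=n^2$. This choice uses no knowledge of $K$, $f$, $\sigma$ or the schedule.

In the *projected* algorithm, the right side of (2) is projected on a compact interval $B_k$. Let $B=\prod_kB_k$ and $B'=B+[-1,1]^K$, and start in $B$.

**Theorem 2.** *Let $f$ be strongly concave with Lipschitz gradient on $B'$. Let $m(n)=1$, $\gamma(n)=n^{-\alpha}$ and $\epsilon(n)=n^{-\beta}$, where $2/3<\alpha\le1$ and $0<\beta<\alpha-1/2$. Then, for every fair schedule, the projected algorithm converges almost surely to the maximizer of $f$ on $B$.*

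For such gains, [13] requires $\alpha-\beta>1/2$ and $\alpha+2\beta>1$, and its proof uses $\alpha\le1$. These inequalities imply ours.

When experiments are short, neither averaging nor projection is needed.

**Theorem 3.** *Let $f$ be regular and $m(n)=1$. Let $\gamma,\epsilon$ be nonincreasing, with $\sum\gamma(n)=\infty$, $\sum\lambda(n)^2<\infty$ and $\sum\gamma(n)\epsilon(n)^2<\infty$. Consider a fair schedule in which the number of steps from the first reading of a cycle to its update is bounded. Then $\operatorname{dist}(\mathbf x(t),X^*)\to0$ almost surely.*

The pauses between cycles are unrestricted here. For nonincreasing gains, Theorem 3 contains the theorem of [13].

Smoothness cannot simply be dropped, because of the usual obstruction to coordinate ascent. Take $f=-2|x_1-x_2|-|x_1+x_2|$, no noise, and $\mathbf x(0)=(1,1)$. A cycle performed by one agent alone replaces $v=|x_1-x_2|$ by at most $\max\{v-\gamma(n),\epsilon(n)+3\gamma(n)\}$. Let the agents take turns, with turn $l$ long enough to ensure $v\le4^{-l}$. At the end of every turn, $x_1+x_2\ge2-2\sum_{l\ge1}4^{-l}=4/3$, whereas the maximizer is $\mathbf 0$.

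## 3. Proof Outline

Let $\mathbf z(t)$ be the vector of the most recently updated values, with $\mathbf z(0)=\mathbf x(0)$. Fairness and $\epsilon(n)\to0$ give $\mathbf x(t)-\mathbf z(t)\to0$. Write $f_k=\partial f/\partial x_k$. Let $p_k(n)$ and $q_k(n)$ be the values of $f_k(\mathbf x)$ just before the $n$th experiment and the $n$th update of agent $k$.

For Theorems 1 and 3, the Appendix establishes that, almost surely,

$$\sup_t\|\mathbf x(t)\|<\infty\quad\text{and}\quad\nabla f(\mathbf x(t))\text{ converges},\tag{6}$$

$$\sum_n\gamma(n)p_k(n)^2<\infty\quad\text{for every }k.\tag{7}$$

Since $\sum\gamma(n)=\infty$, the limit in (6) is zero. Every limit point of the bounded sequence $\mathbf x(t)$ is therefore a maximizer. This proves both theorems.

For Theorem 2, the Appendix gives a constant $c>0$ such that, almost surely,

$$f(\mathbf z(t))-f(\mathbf z(s))\ge c\|\mathbf z(t)-\mathbf z(s)\|^2-o(1)\quad\text{as }s\to\infty,\text{ uniformly in }t\ge s,\tag{8}$$

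$$\gamma(n)g_k(n)=\gamma(n)[q_k(n)+o(1)]+\chi_k(n),\quad\text{where }\sum_n\chi_k(n)\text{ converges}.\tag{9}$$

By (8), the lower limit of the bounded sequence $f(\mathbf z(t))$ is at least its upper limit. So it converges, and (8) then shows that $\mathbf z(t)$ is Cauchy. Call its limit $\bar{\mathbf z}$.

Suppose that $f_k(\bar{\mathbf z})>0$ and $\bar z_k<\max B_k$. The projection then eventually never lowers an update of agent $k$, and (9) gives $z_k(t)\to\infty$, which is impossible. In the same way, $f_k(\bar{\mathbf z})<0$ forces $\bar z_k=\min B_k$. These are the optimality conditions on $B$, so Theorem 2 follows.

## 4. Conclusions

Agents who see only a common noisy objective can maximize it with no relation between their clocks. For smooth concave functions, averaging the readings is enough. With strong concavity and a projection, single readings are enough. In both cases the noise needs only bounded variance.

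We do not know whether single readings suffice for all regular functions and all fair schedules. We give no rates, and the averaging in Theorem 1 is costly. Schedules that react to the random signs are not covered.

## 5. Appendix: Proof of (6)-(9)

### Main Steps

A counting argument replaces all assumptions on timing. Large perturbations occur only in early cycles, so they start or end during few cycles of any other agent (Lemma 1). The first-order effect of the other agents' perturbations is a martingale difference (Lemma 2).

For Theorem 1, we subtract from $f(\mathbf x(t))$ the linear effect of the experiments in progress. The resulting potential increases by $\gamma p^2$ at each update, up to errors. The errors of a cycle depend on how much the potential and the gradient vary during it, and the gradient varies little unless progress is made (Lemma 3). The total error is then a small fraction of the total progress, plus terms that can be summed (Lemmas 5-7).

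For Theorem 2, the perturbations are too large for this summation. We show instead that ascent with gradient errors of size $\delta$ loses only $O(\delta^2)$, however long it lasts (Lemma 4). This splits the corruption of the estimates into a vanishing bias and a summable remainder (Lemmas 8-10). Lemma 11 treats Theorem 3.

### Preliminary Calculations

The positive constants $C,c$, and those implicit in $O(\cdot)$, may change from line to line. They do not depend on the time, the cycle or the sample path. The letter $W$ denotes an almost surely finite random variable that does not depend on time. Let $G$ bound $\|\nabla f\|$ and let $L$ be a Lipschitz constant of $\nabla f$, on $B'$ in the case of Theorem 2.

A cycle is a pair $i=(k_i,n_i)$, with quantities $a_i,\eta_i,\epsilon_i,\gamma_i,\lambda_i,g_i,p_i,q_i$. Its two *moves* are its experiment, at step $s_i$, and its update, at step $t_i$. It is *open* at time $u$ if $s_i<u\le t_i$. Thus

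$$\mathbf x(u)=\mathbf z(u)+\mathbf d(u),\qquad\mathbf d(u)=\sum_{j\text{ open at }u}a_j\epsilon_j\mathbf e_{k_j},$$

where $\mathbf e_k$ is the $k$th unit vector.

An interval $J=[s,t]$ has times $s,\dots,t$ and steps $s,\dots,t-1$. We write $j\in J$ when $t_j$ is one of its steps. Let $\rho(J)$ be the largest $\epsilon_j$ among cycles with a move in $J$, or zero if there are none. A cycle with no move in $J$ is open at all times of $J$ or at none. Hence each coordinate of $\mathbf d$ varies by at most $2\rho(J)$ on $J$.

The *window* of $i$ is $I_i=[t'+1,t_i+1]$, where $t'$ is the previous update of the same agent, or $-1$ for a first cycle. Each step lies in exactly one window of each agent. The *rank* $\nu_i\le n_i$ is the least $n_j$ among cycles with a move in $I_i$. Put $\rho_i=\rho(I_i)=\epsilon(\nu_i)$.

**Lemma 1.** *At most $2K^2N$ cycles have rank at most $N$. For every nonincreasing $h\ge0$, one has $\sum_ih(\nu_i)\le2K^2\sum_nh(n)$.*

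*Proof.* The cycles with $n_j\le N$ have at most $2KN$ moves, and each move lies in $K$ windows. For the second claim, apply this count to the level sets of $h$ and integrate. ∎

Let $\pi_{ij}$ be the fraction of the second group of readings of $i$ at which $j$ is open, minus the same fraction for the first group. These weights are deterministic, $\pi_{ii}=1$, and $\sum_j|\pi_{ij}|\le2K$. Also, $\pi_{ij}=0$ unless $j$ has a move in $I_i$. Define

$$\xi_i=\lambda_ia_i\Big(\eta_i+\sum_{j\ne i}\pi_{ij}a_j\epsilon_jp_{ij}\Big),\tag{10}$$

where $p_{ij}=p_j$ for Theorem 1 and $p_{ij}=f_{k_j}(\mathbf x(s_i))$ for Theorem 2. Let

$$M(J)=\sup_{k,\ J'\subset J}\Big(\Big|\sum_{j\in J',\,k_j=k}\xi_j\Big|+\Big|\sum_{j\in J',\,k_j=k}p_j\xi_j\Big|\Big),$$

with $J'$ ranging over finite intervals. The function $M$ is monotone, and subadditive over adjacent intervals.

**Lemma 2.** *In Theorems 1 and 2, $\sum_i\mathbb E\xi_i^2<\infty$, and every deterministic interval satisfies*

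$$\mathbb EM(J)^2\le C\sum_{j\in J}\mathbb E\xi_j^2.\tag{11}$$

*In particular, $M([s,\infty))\to0$ almost surely. In Theorem 1, $\mathbb E\xi_i^2\le C\nu_i^{-2}$.*

*Proof.* Let $\mathcal F_t$ be generated by the $a_j$ with $s_j<t$ and the $\eta_j$ with $t_j<t$. Then $\mathbf x(t)$ is $\mathcal F_t$-measurable, and $\xi_i$ is $\mathcal F_{t_i+1}$-measurable.

Consider $a_ia_jp_{ij}$ with $j\neq i$. The sign drawn later is independent of $\mathcal F_{\max(s_i,s_j)}$, and the other two factors are measurable for that field. Hence $\mathbb E[\xi_i\mid\mathcal F_{s_i}]=0$. Along the cycles of one agent, both $\xi_i$ and $p_i\xi_i$ are therefore martingale differences. Doob's $L^2$ inequality gives (11).

By (10), $\mathbb E\xi_i^2\le C\lambda_i^2(1/m(n_i)+\rho_i^2)$. In Theorem 2 this is summable because $\alpha-\beta>1/2$. In Theorem 1 it is at most $C\lambda(\nu_i)^2\epsilon(\nu_i)^2\le C\nu_i^{-2}$, which is summable by Lemma 1. Finally, $M([s,\infty))$ is nonincreasing in $s$ and tends to zero in $L^2$. ∎

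The next two lemmas are deterministic.

**Lemma 3.** *Let $f$ be regular, and let $\mathbf y(s),\dots,\mathbf y(t)$ have norm at most $R$, where $R\ge1$. Suppose that, for all $k$ and $s<u\le t$,*

$$f(\mathbf y(u))\ge f(\mathbf y(s))-X,\qquad|y_k(u)-y_k(s)|\min_{s\le u'<u}|f_k(\mathbf y(u'))|\le X.\tag{12}$$

*Then $\|\nabla f(\mathbf y(u))-\nabla f(\mathbf y(s))\|\le C\sqrt R\,X^\kappa$ for these $u$, where $\kappa=2^{-K}/6$.*

*Proof.* Put $\mathbf v=\nabla f(\mathbf y(s))$ and take any $0<\delta_0<\max_u\|\nabla f(\mathbf y(u))-\mathbf v\|$. Thus $\delta_0\le2G$. With $A=\max\{1,2G,16KL\}$, define $\delta_{l+1}=\delta_l^2/(AR)\le\delta_l$. One of the intervals $(2\delta_{l+1},2\delta_l]$, $0\le l\le K$, contains no $|v_k|$. Fix that $l$, and let $u$ be the first time with $\|\nabla f(\mathbf y(u))-\mathbf v\|>\delta_l$.

If $|v_k|>2\delta_l$, then (12) gives $|y_k(u)-y_k(s)|\le X/\delta_l$. For the other coordinates, $|v_k|\le2\delta_{l+1}$.

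A concave function on $\mathbb R^K$ with $L$-Lipschitz gradient satisfies [10, Theorem 2.1.5]

$$\frac{\|\nabla f(\mathbf y)-\nabla f(\mathbf x)\|^2}{2L}\le f(\mathbf x)-f(\mathbf y)+\nabla f(\mathbf x)\cdot(\mathbf y-\mathbf x).$$

Consequently,

$$\frac{\delta_l^2}{2L}\le X+\frac{KGX}{\delta_l}+4KR\delta_{l+1}.$$

The last term is at most $\delta_l^2/(4L)$, so $\delta_K^3\le\delta_l^3\le CX$. Since $\delta_K=AR\,(\delta_0/(AR))^{2^K}$, we get $\delta_0\le CRX^{2\kappa}$. Multiply by $\delta_0\le2G$ and take square roots. ∎

**Lemma 4.** *Let $f$ be $\mu$-strongly concave with $L$-Lipschitz gradient on $B'$. Consider a path in $B'$ from $\mathbf y_0$ to $\mathbf y_1$ made of finitely many segments parallel to the axes. Suppose that the derivative of $f$ in the unit direction of travel is everywhere at least $-\delta$, where $\delta>0$. Then*

$$f(\mathbf y_1)-f(\mathbf y_0)\ge c\|\mathbf y_1-\mathbf y_0\|^2-C\delta^2,$$

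*with $c,C$ depending only on $K,L,\mu$.*

*Proof.* For $S\subset\{1,\dots,K\}$, let $\mathbf y^S$ maximize $f$ among the points of $B'$ that agree with $\mathbf y$ outside $S$. Put $\varphi_S(\mathbf y)=f(\mathbf y^S)$. For $k\notin S$ and $\mathbf y+h\mathbf e_k\in B'$,

$$-\tfrac L2h^2\le\varphi_S(\mathbf y+h\mathbf e_k)-\varphi_S(\mathbf y)-hf_k(\mathbf y^S)\le-\tfrac\mu2h^2.$$

The lower bound comes from evaluating $f$ at $\mathbf y^S+h\mathbf e_k$. The upper bound comes from strong concavity and the optimality of $\mathbf y^S$ in the coordinates of $S$. Thus $\partial\varphi_S/\partial y_k=f_k(\mathbf y^S)$. Maximizing over $h$ gives the first inequality below, and strong concavity gives the second:

$$\varphi_{S\cup\{k\}}(\mathbf y)-\varphi_S(\mathbf y)\le\frac{f_k(\mathbf y^S)^2}{2\mu},\qquad\varphi_S(\mathbf y)-f(\mathbf y)\ge\frac\mu2\|\mathbf y-\mathbf y^S\|^2.\tag{13}$$

Define

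$$c_0=0,\qquad c_{l+1}=c_l+\frac{\big(2\delta+L\sqrt{2c_l/\mu}\big)^2}{2\mu},\qquad V=\min_S\,(\varphi_S-c_{|S|}).$$

Then $c_K=A\delta^2$ with $A=A(K,L,\mu)$, and $f-A\delta^2\le V\le f$.

We claim that $V$ does not decrease along the path. Suppose the path leaves $\mathbf y$ in direction $\pm\mathbf e_k$, and let $S$ be any set attaining the minimum at $\mathbf y$, with $|S|=l$. If $k\in S$, then $\varphi_S$ is constant in that direction. Otherwise, compare $S$ with $\emptyset$ and with $S\cup\{k\}$. By (13),

$$\pm f_k(\mathbf y^S)\ge-\delta-L\sqrt{2c_l/\mu},\qquad|f_k(\mathbf y^S)|\ge2\delta+L\sqrt{2c_l/\mu}.$$

Together these force $\pm f_k(\mathbf y^S)>0$. So $V$ is continuous along the path with nonnegative right derivative, which proves the claim. It follows that $f(\mathbf y_1)-f(\mathbf y_0)\ge-A\delta^2$.

Apply this conclusion to $f(\mathbf y)-\mathbf v\cdot\mathbf y$, which satisfies the hypotheses with $\delta+\|\mathbf v\|$. We obtain

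$$f(\mathbf y_1)-f(\mathbf y_0)\ge\mathbf v\cdot(\mathbf y_1-\mathbf y_0)-2A\delta^2-2A\|\mathbf v\|^2.$$

Choose $\mathbf v=(\mathbf y_1-\mathbf y_0)/(4A)$. ∎

### Proofs of the Main Steps

Lemmas 5-7 assume the hypotheses of Theorem 1. Put $M_i=M(I_i)$ and $b_i=\epsilon_i+|\xi_i|$.

**Lemma 5.** *For each $1<q\le2$, almost surely $\sum_i(b_i^q+\rho_i^2+M_i^2+\lambda_iM_i)<\infty$.*

*Proof.* The first three sums have finite expectation by (5) and Lemmas 1 and 2. For the fourth, (11) gives

$$\mathbb EM_i\le C\sum_{j\in I_i,\ \nu_j\le n_i}\nu_j^{-1}+C\Big(\sum_{j\in I_i,\ \nu_j>n_i}\nu_j^{-2}\Big)^{1/2}.$$

Multiply by $\lambda_i$ and sum over $i$. The first terms contribute at most $CK\sum_j\lambda(\nu_j)/\nu_j$, which is finite by Lemma 1.

For the second terms, Lemma 1 with $h(n)=\max(n,N)^{-2}$ gives $\sum_{\nu_j>N}\nu_j^{-2}\le C/N$. By Cauchy-Schwarz, the square roots for the cycles with $N\le n_i<2N$ therefore sum to at most $C$. The total contribution is at most $C\sum_l\lambda(2^l)$, which is finite by (5) and Cauchy condensation. ∎

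Define the potential

$$\Phi(u)=f(\mathbf x(u))-\sum_{j\text{ open at }u}a_j\epsilon_jp_j.$$

Substituting it in (3) and using (10), we find

$$\gamma_ig_i=\gamma_ip_i+\xi_i+r_i,\qquad|r_i|\le\lambda_i\operatorname{osc}(\Phi;I_i),\tag{14}$$

where osc is the maximum minus the minimum. Let $\omega(J)$ be the diameter of $\nabla f(\mathbf x(\cdot))$ on $J$, and set

$$e_i=b_i\omega(I_i)+b_i^2+|r_i|,\qquad D(J)=\sum_{j\in J}\gamma_jp_j^2,\qquad Q(J)=\sum_{j\in J}e_j,\qquad Y=D+Q.$$

Thus $D$ measures progress and $Q$ measures errors.

**Lemma 6.** *Let $J=[s,t]$, and let $R\ge1$ bound $\|\mathbf x\|$ on $J$. Then*

$$\Phi(t)-\Phi(s)=D(J)+O\big(Q(J)+M(J)+\rho(J)^2\big),\tag{15}$$

$$\omega(J)\le C\sqrt R\,\big(Y(J)+M(J)+\rho(J)\big)^\kappa.\tag{16}$$

*Proof.* The experiment of $j$ changes $\Phi$ by $O(\epsilon_j^2)$. Its update changes $x_{k_j}$ by $h+r_j$, where $h=\gamma_jp_j+\xi_j-a_j\epsilon_j=O(b_j)$. It therefore changes $f(\mathbf x)$ by

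$$hq_j+O(h^2+|r_j|)=hp_j+O(e_j),$$

and it changes $\Phi$ by $\gamma_jp_j^2+p_j\xi_j+O(e_j)$. At most $K$ experiments in $J$ have their update outside $J$. Summing gives (15).

For (16), we check (12) for $\mathbf y=\mathbf x$ and $X=C(Y+M+\rho)(J)$. The first condition follows from (15) on $[s,u]$, because $f(\mathbf x)-\Phi$ varies by $O(\rho(J))$ on $J$. For the second, (14) gives

$$|x_k(u)-x_k(s)|\le\sum_{j\in[s,u],\,k_j=k}\gamma_j|p_j|+M(J)+Q(J)+2\rho(J).$$

The earliest term in the sum is $O(\rho(J))$. Every later term has $s\le s_j<u$, so $|p_j|$ is at least the minimum in (12). That minimum is at most $G$. Multiplying by it gives the second condition, and Lemma 3 applies. ∎

**Lemma 7.** *Statements (6) and (7) hold under the hypotheses of Theorem 1.*

*Proof.* Let $R_T=1+\max_{t\le T}\|\mathbf x(t)\|$, and consider a cycle with $t_i<T$. By (14) and (15),

$$|r_i|\le C\lambda_i\big(Y(I_i)+M_i+\rho_i^2\big).$$

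By (16) and Young's inequality, for every $\delta>0$,

$$b_i\omega(I_i)\le\delta Y(I_i)+(M_i+\rho_i)^2+C_\delta(\sqrt{R_T}\,b_i)^{1/(1-\kappa)}+C(\sqrt{R_T}\,b_i)^{2/(2-\kappa)}.$$

Both exponents lie in $(1,4/3]$. Lemma 5 therefore yields

$$e_i\le(\delta+C\lambda_i)Y(I_i)+R_T^{2/3}w_i,$$

where the $w_i$ do not depend on $T$ and are almost surely summable.

Write $D_T,Q_T$ for the values on $[0,T]$. Only finitely many cycles have $C\lambda_i>\delta$, and we absorb their $e_i$ in $W$. Since each step lies in $K$ windows,

$$Q_T\le2K\delta(D_T+Q_T)+WR_T^{2/3}.$$

The potential is bounded above, so (15) gives $D_T\le W+CQ_T$, with $C$ independent of $\delta$. Fixing $\delta$ small enough, we obtain $Q_T\le WR_T^{2/3}$. Using (15) again,

$$f(\mathbf x(t))\ge-WR_T^{2/3}\qquad\text{for all }t\le T.$$

On a large sphere around a maximizer, $f$ stays a positive amount below its maximum. Concavity then gives $f(\mathbf x)\le C-c\|\mathbf x\|$ everywhere. Hence $R_T\le WR_T^{2/3}$, and $R_T$ is bounded.

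It follows that $Q_T$ and $D_T$ are bounded, which gives (7). The quantities $Y$, $M$ and $\rho$ on $[s,\infty)$ now tend to zero. By (16), $\nabla f(\mathbf x(t))$ is Cauchy, which gives (6). ∎

Lemmas 8-10 assume the hypotheses of Theorem 2. Put $\tau=\alpha-\beta>1/2$, so that $\lambda(n)=n^{-\tau}$. Because $\alpha>2/3$, we can choose $\theta<1$ with

$$\frac{3\tau}{6\tau-1}<\theta<\frac{\tau}{1-2\beta}.$$

With $\zeta=\theta\beta/(3\tau)$, we then have

$$\theta(1-2\beta)<\tau,\qquad3\tau(1-\alpha)<\tau,\qquad\alpha+\zeta<\tau+2\theta\beta.\tag{17}$$

The corruption $\psi_i$ of an update and its remainder $r_i$ are now defined by

$$\gamma_ig_i=\gamma_iq_i+\xi_i+\psi_i,\qquad r_i=\big(|\psi_i|-\gamma_in_i^{-\zeta}\big)^+.\tag{18}$$

Let $\Delta_i$ be the diameter of $\mathbf z$ on $I_i$. For $P\ge0$, put

$$U_P(J)=M(J)+\sum_{j\in J}r_j+\sum_{j\in J,\ n_j\le P}\gamma_j.$$

**Lemma 8.** *Let $J=[s,t]$, $\mathbf w\in[-1,1]^K$ and $\delta>0$. Suppose that $\|\mathbf d(u)-\mathbf w\|\le\delta$ for $s\le u<t$. Suppose also that every $j\in J$ has $L\gamma_j\le1$, and has $n_j^{-\zeta}\le\delta$ if $n_j>P$. Then*

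$$f(\mathbf z(t)+\mathbf w)-f(\mathbf z(s)+\mathbf w)\ge c\|\mathbf z(t)-\mathbf z(s)\|^2-C\big(\delta^2+U_P(J)\big).$$

*Proof.* Put $U=U_P(J)$. As $B'$ is compact, we may assume $U\le1$. By (18), we can write $\gamma_jg_j=\gamma_j\tilde q_j+\chi_j$, where $|\tilde q_j-q_j|\le\delta$ and every sum of consecutive $\chi_j$ of one agent in $J$ has absolute value at most $U$. For $n_j\le P$, take $\tilde q_j=q_j$.

Let $\tilde{\mathbf z}$ start at $\mathbf z(s)$ and make projected updates with the increments $\gamma_j\tilde q_j$. Projection on an interval is nondecreasing and 1-Lipschitz. Hence, at an update of agent $k$, the difference $v=z_k-\tilde z_k$ obeys the Lindley inequality $v_{\rm new}^+\le(v^++\chi_j)^+$. By induction, $v^+$ is bounded by a possibly empty sum of consecutive $\chi_j$. The same argument applies to $-v$, so $|z_k-\tilde z_k|\le U$ on $J$.

At update $j$, the point $\tilde{\mathbf z}+\mathbf w$ starts within $\delta+KU$ of $\mathbf x(t_j)$. It moves by at most $\gamma_j|\tilde q_j|$, in the direction of the sign of $\tilde q_j$. Along that segment, the directional derivative of $f$ is at least

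$$|\tilde q_j|-\delta-L(\delta+KU)-L\gamma_j|\tilde q_j|\ge-C(\delta+U).$$

Apply Lemma 4 to this path and use $U^2\le U$. Replacing $\tilde{\mathbf z}(t)$ by $\mathbf z(t)$ changes each side by $O(U)$. ∎

**Lemma 9.** *If $\mathbf w\in[-1,1]^K$, $\|\mathbf d-\mathbf w\|\le\delta$ on $I_i$, and $\epsilon_i\le\delta$, then*

$$|\psi_i|\le C\lambda_i\big(\operatorname{osc}(f(\mathbf z+\mathbf w);I_i)+\Delta_i^2+\delta^2\big).$$

*Proof.* At each of the two reading times $u$,

$$f(\mathbf x(u))=f(\mathbf z(u)+\mathbf w)+\nabla f(\mathbf x(s_i))\cdot(\mathbf d(u)-\mathbf w)+O\big(\delta(\Delta_i+\delta)\big).$$

Substitute this in (3). The linear terms and the noise contribute exactly $\gamma_ip_i+\xi_i$ to $\gamma_ig_i$. Finally, $\gamma_i|p_i-q_i|\le C\lambda_i\delta(\Delta_i+\delta)$. ∎

**Lemma 10.** *Almost surely $\sum_ir_i<\infty$, and (8) and (9) hold.*

*Proof.* **Step 1: blocks.** Fix a time $T$, an agent $k$ and a power of two $N\ge N_0$, where $N_0$ is a large deterministic power of two. The *block* consists of the cycles $i=(k,n)$ with $N\le n<2N$ and $t_i<T$. Assume it is nonempty, and let $J\subset[0,T]$ be the union of its windows. For large $N_0$, all $j\in J$ have $L\gamma_j\le1$. Put $H=N^\theta$ and $P=N^{3\tau}$, so that $P^{-\zeta}=H^{-\beta}$.

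Cut the windows of $(k,N),\dots,(k,2N-1)$ just after each move of a cycle with $n_j\le H$. This gives $O(N)$ deterministic intervals, called *atoms*. Let $M_{k,N}$ be the sum of $M$ over the atoms. Lemma 2 and Cauchy-Schwarz give $\mathbb EM_{k,N}\le C\sqrt N$. Set

$$Z=H^{1-2\beta}+\sum_{n\le P}\gamma(n)+M_{k,N}+\sum_{j\in J}r_j.$$

Over any nonoverlapping intervals in $J$ that are unions of atoms, $U_P$ sums to at most $CZ$.

Let $\mathcal S$ be the set of cycles with $n_j\le H$ and $I_j\subset J$, and put $\Psi=\sum_{j\in\mathcal S}\Delta_j^2$. The window of a cycle in $\mathcal S$ or in the block is a union of atoms.

**Step 2: one scale.** Let $1/2\le h\le H$. Let $\mathbf d^h$ be the part of $\mathbf d$ due to cycles with $n_j\le h$, and put $\mathbf y=\mathbf z+\mathbf d^h$. Where $\mathbf d^h$ is constant, Lemma 8 applies with $\mathbf w=\mathbf d^h$ and $\delta=Kh^{-\beta}$. So does Lemma 9, for cycles of rank above $h$.

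Let $\mathcal A$ be any set of cycles of one agent, taken from $\mathcal S$ or the block, all of rank above $h$. We claim that

$$\sum_{i\in\mathcal A}\big(\operatorname{osc}(f(\mathbf y);I_i)+\Delta_i^2\big)\le C\big(|\mathcal A|h^{-2\beta}+Z+\sqrt{Z\Psi}\big).\tag{19}$$

For $i\in\mathcal A$, the vector $\mathbf d^h$ is constant on $I_i$. Let $\Gamma_i$ be the increment of $f(\mathbf y)$ over $I_i$, and put $V_i=h^{-2\beta}+U_P(I_i)$. Two times $u\le u'$ cut $I_i$ in three parts. Lemma 8 on these parts gives

$$c\|\mathbf z(u')-\mathbf z(u)\|^2-CV_i\le f(\mathbf y(u'))-f(\mathbf y(u))\le\Gamma_i+2CV_i.$$

The summand in (19) is therefore at most a fixed constant times $\Gamma_i+3CV_i$. It remains to bound $\sum_{\mathcal A}\Gamma_i$ from above.

Cut $J$ at the endpoints of the windows of $\mathcal A$, and just after each move with $n_j\le h$. There are $O(|\mathcal A|+h)$ pieces. They are unions of atoms and include the windows of $\mathcal A$. Split the increment of $f(\mathbf y)$ on a piece $[s,t]$ into

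$$f(\mathbf z(t)+\mathbf d^h(s))-f(\mathbf y(s))\qquad\text{and}\qquad f(\mathbf y(t))-f(\mathbf z(t)+\mathbf d^h(s)).$$

Call the second term a *jump*. On the windows of $\mathcal A$, the first term is $\Gamma_i$. On the other pieces, Lemma 8 shows that the first terms sum to at least $-C(|\mathcal A|h^{-2\beta}+Z)$.

A nonzero jump comes from a move with $n_j\le h$. If $I_j\subset J$, the two jumps of $j$ sum to

$$a_j\epsilon_j\big[f_{k_j}(\mathbf y(s_j+1))-f_{k_j}(\mathbf y(t_j+1))\big]+O(\epsilon_j^2)=O(\rho_j\Delta_j+\rho_j^2).$$

At most $2K$ cycles have a move in $J$ and a window not contained in $J$, and each contributes $O(1)$. By Lemma 1, $\sum_{j\in\mathcal S}\rho_j^2\le CH^{1-2\beta}\le CZ$. So all the jumps sum to $O(Z+\sqrt{Z\Psi})$. Since the total increment of $f(\mathbf y)$ over $J$ is $O(1)$, we obtain (19).

**Step 3: all scales.** Group the cycles of rank at most $H$ by agent, and by the value $h\in\{H/2,H/4,\dots\}$ for which $h<\nu_i\le2h$. There are $O(\log N)$ groups. By Lemma 1, each has $O(h)$ members, so $|\mathcal A|h^{-2\beta}\le CZ$ for any subset $\mathcal A$ of a group.

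Applying (19) to the members of $\mathcal S$ in each group gives $\Psi\le C\log N\,(Z+\sqrt{Z\Psi})$. Hence $\Psi\le CZ\log^2N$.

Now apply (19) and Lemma 9 to the members of the block in each group. Their remainders sum to at most $CN^{-\tau}Z\log^2N$.

For the rest of the block, take $h=H$, and let $\mathcal A$ consist of its cycles with $\nu_i>H$ and $r_i>0$. By (18), (19) and Lemma 9,

$$\sum_{i\in\mathcal A}r_i\le CN^{-\tau}Z\log N+|\mathcal A|\big(CN^{-\tau-2\theta\beta}-(2N)^{-\alpha-\zeta}\big).$$

By (17), the last bracket is negative when $N_0$ is large. Thus

$$\sum_{i\text{ in the block}}r_i\le CN^{-\tau}Z\log^2N.\tag{20}$$

**Step 4: summation.** Put $S_T=\sum_{t_i<T}r_i$. Then

$$Z\le N^{\theta(1-2\beta)}+CN^{3\tau(1-\alpha)}\log N+M_{k,N}+S_T.$$

Sum (20) over the agents and the powers of two $N\ge N_0$. The first two terms give convergent series by (17). The third gives a series with finite expectation, because $\tau>1/2$. Adding the finitely many cycles with $n_i<N_0$, we get

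$$S_T\le W+CS_T\sum_{N=2^l\ge N_0}N^{-\tau}\log^2N.$$

For large $N_0$, the coefficient of $S_T$ is at most $1/2$. Hence $\sum_ir_i<\infty$.

Statement (9) follows from (18) and Lemma 2. Also, $U_0([s,\infty))\to0$. For each $\delta>0$, Lemma 8 applies to all sufficiently late intervals with $\mathbf w=\mathbf 0$ and $P=0$. This gives (8). ∎

**Lemma 11.** *Statements (6) and (7) hold under the hypotheses of Theorem 3.*

*Proof.* Let $u_i<u_i'$ be the reading steps of cycle $i$. Call $j$ a *neighbor* of $i$ if $[u_j,t_j]$ and $[u_i,t_i]$ share a time. The number of neighbors of a cycle is bounded. Put

$$h_i=\gamma_ig_i,\qquad\ell_i=\sum_{j\in[u_i,t_i]}|h_j|,\qquad v_i=f_{k_i}(\mathbf z(u_i)),$$

and let $\bar\rho_i$ be the largest $\epsilon_j$ among the neighbors of $i$. Monotonicity gives $\gamma_i\epsilon_j^2\le\gamma_i\epsilon_i^2+\gamma_j\epsilon_j^2$, so $\sum\gamma_i\bar\rho_i^2<\infty$.

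By (3), $|h_i|\le C\lambda_i(1+|\eta_i|+\ell_i)$. Square this and sum over $t_i<T$. We have $\sum_{t_i<T}\ell_i^2\le C\sum_{t_i<T}h_i^2$ and $\lambda_i\to0$, so all but finitely many of the terms in $\ell_i$ can be absorbed on the left. Hence $\sum(h_i^2+\ell_i^2)<\infty$ almost surely.

Let $\mathbf d'$ be $\mathbf d(u_i')$ with coordinate $k_i$ set to zero. Expanding $f(\mathbf x(u_i'))$ around $\mathbf z(u_i)+\mathbf d'$ gives

$$h_i=\gamma_iv_i+\xi_i'+O(\gamma_i\bar\rho_i+\lambda_i\ell_i),\qquad\xi_i'=\lambda_ia_i\big[\eta_i+f(\mathbf z(u_i)+\mathbf d')-f(\mathbf x(u_i))\big].\tag{21}$$

The sign $a_i$ is independent of $(\mathcal F_{u_i},\eta_i,\mathbf d')$, and $\mathbb E\xi_i'^2\le C\lambda_i^2$. Along each agent, $\sum\xi_i'$ and $\sum v_i\xi_i'$ are therefore convergent martingales. Moreover,

$$f(\mathbf z(t_i+1))-f(\mathbf z(t_i))\ge\tfrac12\gamma_iv_i^2+v_i\xi_i'-C(\gamma_i\bar\rho_i^2+\lambda_i^2+\ell_i^2+h_i^2).$$

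It follows that $f(\mathbf z)$ is bounded below, so $\mathbf z$ is bounded, and that $\sum\gamma_iv_i^2<\infty$. Since $|p_i-v_i|\le C(\ell_i+\bar\rho_i)$, we obtain (7).

The same inequality gives the first condition in (12) for $\mathbf y=\mathbf z$, with $X\to0$ as $s\to\infty$, uniformly in $t$. For the second condition, sum the updates $h_i$ of agent $k$ in $[s,u]$. The earliest is $o(1)$. For the later ones, $|v_i|$ is at least the minimum in (12). By (21), the product in (12) is thus at most

$$C\sum_{t_i\ge s}\gamma_i\big(v_i^2+|v_i|\bar\rho_i\big)+o(1)=o(1).$$

Lemma 3 shows that $\nabla f(\mathbf z(t))$ is Cauchy, and (6) follows. ∎
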